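# Alternating diffusion on a common manifold: a short proof of the asymptotic expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating diffusion fuses the data of two sensors by multiplying their diffusion operators. The main theorem of Talmon and Wu identifies this product, for small bandwidth, with a deformed Laplace–Beltrami operator on the common manifold. We give a short, self-contained proof with the same error term and weaker hypotheses. It consists of one estimate on small balls, one integration over the radius, and the fact that averaging does not increase the supremum norm. The formula printed in the original statement is incorrect. We prove the corrected formula and show by examples that the corrections are necessary.

## 1. Introduction

When two sensors observe one system, each distorts it in its own way. Alternating diffusion (AD), introduced by Lederman and Talmon [7], seeks the shared structure by running one diffusion step on each data set in turn. Talmon and Wu [10] modeled this structure as a manifold with two embeddings in Euclidean space. Their main result, Theorem 3.3 in the arXiv text, expands the AD operator $T$ for $f\in C^3$ and bandwidth $\epsilon$ as
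$$Tf=f+\epsilon\,(\text{a deformed Laplace–Beltrami operator})f+O(\epsilon^{3/2}).$$
Their proof computes the kernel of the product in normal coordinates. It uses seven lemmas and keeps track of both second fundamental forms and the Ricci curvature.

The theorem cannot be proved exactly as printed, because its coefficient of $\epsilon$ is wrong (Section 4). We prove it with the correct coefficient, for every manifold, kernel, density and function allowed in [10].

The shortest earlier route that we know is to expand the two factors separately and multiply. Marshall and Hirn [8] do this for density-normalized Gaussian kernels on an evolving manifold. Shnitzer et al. [9] do it for products of forward and backward Gaussian operators, obtain a sum of two Laplacians, and compare these products with AD. The idea of multiplying expansions, and the resulting form of the limit, should be credited to these works. Both treat smooth functions and import the expansion of a single factor, which is where most of the work lies.

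That expansion goes back to Belkin and Niyogi [1], Coifman and Lafon [3], and Hein et al. [5]; see also [2, 12]. Closest to what we need are Propositions 2.2 and 2.3 of Guérin et al. [4]. Their proofs use normal coordinates, tail estimates, and a comparison of geodesic and Euclidean distances. We borrow three known devices: coordinates given by projection to the tangent plane [3], subtraction of $f(x)$ before expanding [1], and reduction of a radial kernel to indicators of balls [6, 11]. No result of these papers is used in our proof.

Our contribution has three parts.

(i) We reduce the whole theorem to one estimate on Euclidean balls that holds for *every* radius. As a result, the proof has no cutoff scale, tail estimate, or Taylor expansion of a kernel. Geodesics and curvature do not appear.

(ii) We compose the two steps using only positivity and a first-order estimate. The second-order expansion is never applied to a Laplacian of $f$, so $f\in C^3$ suffices.

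(iii) We correct the statement, in the notation of [10], and make the error uniform on the manifold.

Section 2 sets up the model, Section 3 states the theorem, and Section 4 compares it with the printed formula. Section 5 concludes. The complete proof is in Appendix A.

## 2. The Common Manifold and the Two Diffusion Steps

### 2.1. Geometric and statistical model

Let $\mathcal M$ be a compact $d$-dimensional manifold without boundary. For $i=1,2$, the $i$-th sensor is an embedding $\iota^{(i)}:\mathcal M\to\mathbb R^N$. It induces a metric $g^{(i)}$, with volume measure $dV^{(i)}$, covariant derivative $\nabla^{(i)}$, divergence $\operatorname{div}^{(i)}$ and Laplacian $\Delta^{(i)}=\operatorname{div}^{(i)}\nabla^{(i)}$. Both sensors sample from one probability measure
$$d\mu=p_1\,dV^{(1)}=p_2\,dV^{(2)}.$$

At each $x$, choose a basis $E_1,\dots,E_d$ of $T_x\mathcal M$ and numbers $\lambda_j>0$ such that
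$$g^{(1)}(E_j,E_k)=\delta_{jk},\qquad g^{(2)}(E_j,E_k)=\lambda_j^2\,\delta_{jk}.$$
The matrix $R_x$ of [10] represents the identity map from $(T_x\mathcal M,g^{(1)})$ to $(T_x\mathcal M,g^{(2)})$ in orthonormal bases. Thus the $\lambda_j$ are its singular values and the $E_j$ are its right singular vectors.

Define an endomorphism field $A$ by $g^{(2)}(Au,w)=g^{(1)}(u,w)$, so that $AE_j=\lambda_j^{-2}E_j$. Put
$$J=\frac{dV^{(2)}}{dV^{(1)}}=\lambda_1\cdots\lambda_d,\qquad b=J\operatorname{div}^{(1)}(J^{-1}A).\tag{2.1}$$
Here the divergence of a symmetric tensor $S$ is the vector field with components $\nabla^{(1)}_jS^{jk}$. The vector field $b$ depends only on the two metrics.

### 2.2. Alternating diffusion

**Definition 2.1** (Diffusion operators). Given kernels $K^{(1)},K^{(2)}$ and $\epsilon>0$, set
$$P^{(i)}f(x)=\frac{\int_{\mathcal M}K^{(i)}\big(\|\iota^{(i)}(x)-\iota^{(i)}(y)\|/\sqrt\epsilon\big)\,f(y)\,d\mu(y)}{\int_{\mathcal M}K^{(i)}\big(\|\iota^{(i)}(x)-\iota^{(i)}(y)\|/\sqrt\epsilon\big)\,d\mu(y)}.$$

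**Definition 2.2** (Reduced AD operator). The AD operator starting from the first sensor is $T=P^{(2)}P^{(1)}$. This is the operator $T$ of [10, Section 3].

## 3. Asymptotic analysis of alternating diffusion

**Assumption 3.1.** For $i=1,2$:

- **(A1)** The embedding $\iota^{(i)}$ is of class $C^3$.
- **(A2)** The kernel $K^{(i)}\in C^1([0,\infty))$ is nonnegative, is positive at $0$, and tends to $0$ at infinity. Moreover,
$$\int_0^\infty(1+s^{d+3})\,|(K^{(i)})'(s)|\,ds<\infty,\qquad\int_{\mathbb R^d}K^{(i)}(|v|)\,dv=1.$$
- **(A3)** The density $p_i$ is positive and of class $C^2$.

These conditions follow from those of [10], where the embeddings and densities are $C^4$ and the kernels are $C^2$ with Gaussian bounds on $K^{(i)}$ and its derivative. Write
$$m_i=\int_{\mathbb R^d}|v|^2K^{(i)}(|v|)\,dv,\qquad L^{(i)}f=p_i^{-2}\operatorname{div}^{(i)}\big(p_i^2\nabla^{(i)}f\big)=\Delta^{(i)}f+\frac{2\,g^{(i)}(\nabla^{(i)}f,\nabla^{(i)}p_i)}{p_i}.$$
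The moment $m_i$ is denoted $\mu^{(i)}_{2,0}$ in [10]. All $C^k$ norms refer to a fixed finite atlas.

**Theorem 3.2.** *Under Assumption 3.1, for every $f\in C^3(\mathcal M)$ and all sufficiently small $\epsilon$,*
$$Tf=f+\frac{\epsilon}{2d}\big(m_1L^{(1)}f+m_2L^{(2)}f\big)+O(\epsilon^{3/2}).\tag{3.1}$$
*The error is at most $C\|f\|_{C^3}\,\epsilon^{3/2}$ at every point, where $C$ depends only on the embeddings, the densities and the kernels. In terms of the first metric alone,*
$$\begin{aligned}Tf=f&+\frac{\epsilon m_2}{2d}\Big\{\sum_{j=1}^d\lambda_j^{-2}\Big[(\nabla^{(1)})^2_{E_j,E_j}f+\frac{2\,\nabla^{(1)}_{E_j}f\;\nabla^{(1)}_{E_j}p_1}{p_1}\Big]+\nabla^{(1)}_bf\Big\}\\&+\frac{\epsilon m_1}{2d}\Big[\Delta^{(1)}f+\frac{2\,\nabla^{(1)}f\cdot\nabla^{(1)}p_1}{p_1}\Big]+O(\epsilon^{3/2}).\end{aligned}\tag{3.2}$$
*In particular, if $\iota^{(1)}=\iota^{(2)}$, then*
$$Tf=f+\epsilon\,\frac{m_1+m_2}{2d}\Big[\Delta^{(1)}f+\frac{2\,\nabla^{(1)}f\cdot\nabla^{(1)}p_1}{p_1}\Big]+O(\epsilon^{3/2}).\tag{3.3}$$

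The proof is in Appendix A. Note that (3.1) is symmetric in the two sensors. Reversing their order therefore changes $Tf$ only by $O(\epsilon^{3/2})$. The asymmetry of (3.2) comes from writing everything in the first metric.

## 4. Comparison with the printed formula

The formula in [10] differs from (3.2) in three ways:

1. It has $2d^2$ in place of $2d$.
2. It has $\lambda_j$ in place of $\lambda_j^{-2}$.
3. It lacks the term $\nabla^{(1)}_bf$.

Its version of (3.3) also drops the factor $2$ inside the bracket, contrary to its own general formula. The AD formula in [13, Section 4] has $2d$ but retains the second and third discrepancies.

Both examples below satisfy all hypotheses of [10]. The first is computed without using our theorem.

**Example 4.1** (The constant and the exponent). Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform measure. Take
$$\iota^{(1)}(\theta)=(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d}),\qquad\iota^{(2)}=a\,\iota^{(1)}\ \ (a>0),\qquad K^{(1)}(t)=K^{(2)}(t)=\pi^{-d/2}e^{-t^2}.$$
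Then $\lambda_j=a$, $b=0$ and $m_i=d/2$. The kernels factor over the coordinates. For $f=\cos\theta_1$ this gives $P^{(1)}f=\rho(\epsilon)f$ and $P^{(2)}f=\rho(\epsilon/a^2)f$, where
$$\rho(\epsilon)=\frac{\int_{-\pi}^{\pi}e^{2\cos t/\epsilon}\cos t\,dt}{\int_{-\pi}^{\pi}e^{2\cos t/\epsilon}\,dt}=\frac{I_1(2/\epsilon)}{I_0(2/\epsilon)}=1-\frac\epsilon4+O(\epsilon^2).$$
The last step is the classical expansion $I_n(z)=\frac{e^z}{\sqrt{2\pi z}}\big(1-\frac{4n^2-1}{8z}+O(z^{-2})\big)$ of the modified Bessel function. Hence
$$Tf=\Big(1-\frac{1+a^{-2}}4\,\epsilon+O(\epsilon^2)\Big)f,$$
in agreement with (3.2). The printed formula gives $(1+a)/(4d)$ in place of $(1+a^{-2})/4$. The case $(d,a)=(2,1)$ refutes its constant, and $(d,a)=(1,2)$ refutes its exponent.

**Example 4.2** (The drift). On $\mathbb R/2\pi\mathbb Z$ with the uniform measure, take $\iota^{(1)}(\theta)=e^{\mathrm i\theta}$ and $\iota^{(2)}(\theta)=e^{\mathrm i(\theta+\frac12\sin\theta)}$, with Gaussian kernels as above. Then $\lambda=1+\frac12\cos\theta$ and $b=-3\lambda'\lambda^{-3}\partial_\theta$. For $f=\cos\theta$, formula (3.2) gives
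$$Tf(\pi/2)=-\tfrac34\,m_2\,\epsilon+O(\epsilon^{3/2}).$$
Here $f(\pi/2)=f''(\pi/2)=0$ and $p_1$ is constant. The printed formula therefore has no term of order $\epsilon$, however its coefficients are adjusted.

The first two discrepancies arise in the second-moment computation in [10, Lemma A7]. The drift is lost in the proof of Lemma A6 there, which omits the quadratic term of the distance expansion from Lemma A3.

## 5. Conclusions

To first order in the bandwidth, alternating diffusion adds the weighted Laplacians of the two sensors. The only geometric input is that a submanifold departs from its tangent plane quadratically. The composition step extends by induction to any fixed number of sensors, each adding a term $\epsilon m_iL^{(i)}f/(2d)$.

The auxiliary expansion of the product kernel in [10] is not needed for this result. We make no claim about that expansion or about the corollary in [10] on nuisance variables.

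## References

[1] M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, *J. Comput. System Sci.* 74 (2008).

[2] J. Calder, N. García Trillos, Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs, arXiv:1910.13476.

[3] R. R. Coifman, S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006), 5–30.

[4] H. Guérin, D.-T. Nguyen, V. C. Tran, Strong uniform convergence of Laplacians of random geometric and directed kNN graphs on compact manifolds, arXiv:2212.10287.

[5] M. Hein, J.-Y. Audibert, U. von Luxburg, Graph Laplacians and their convergence on random neighborhood graphs, *J. Mach. Learn. Res.* 8 (2007).

[6] J. Kileel, A. Moscovich, N. Zelesko, A. Singer, Manifold learning with arbitrary norms, arXiv:2012.14172.

[7] R. R. Lederman, R. Talmon, Learning the geometry of common latent variables using alternating-diffusion, *Appl. Comput. Harmon. Anal.* 44 (2018), 509–536.

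[8] N. F. Marshall, M. J. Hirn, Time coupled diffusion maps, arXiv:1608.03628.

[9] T. Shnitzer, M. Ben-Chen, L. Guibas, R. Talmon, H.-T. Wu, Recovering hidden components in multimodal data with composite diffusion operators, arXiv:1808.07312.

[10] R. Talmon, H.-T. Wu, Latent common manifold learning with alternating diffusion: analysis and applications, *Appl. Comput. Harmon. Anal.* 47 (2019), 848–892. Numbering and quoted formulas refer to arXiv:1602.00078.

[11] D. Ting, L. Huang, M. Jordan, An analysis of the convergence of graph Laplacians, arXiv:1101.5435.

[12] L. Xu, On the convergence of graph Laplacians with a symmetric divergence, arXiv:2607.05892.

[13] S.-Y. Yeh, H.-T. Wu, R. Talmon, M.-P. Tsui, Landmark alternating diffusion, arXiv:2404.19649.

## Appendix A. Proof of Theorem 3.2

The two lemmas concern a single sensor, so we drop the index $i$ and identify $\mathcal M$ with its image in $\mathbb R^N$. Let $\|\phi\|_{C^1}\le1$ and $\|f\|_{C^3}\le1$. All implied constants depend only on the embedding, the density and the kernel. For $x\in\mathcal M$ and $r>0$, put
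$$B_r=\{y\in\mathcal M:\|y-x\|<r\},\qquad D_r=\{v\in\mathbb R^d:|v|<r\}.$$

We use the usual description of $\mathcal M$ as a graph over its tangent plane. Move $x$ to $0$ and $T_x\mathcal M$ to $\mathbb R^d\times\{0\}$ by a rigid motion. By the inverse function theorem, a neighborhood of $x$ in $\mathcal M$ containing $B_{r_0}$ has the form
$$\{(v,\psi(v)):v\in D_{r_0}\},\qquad\psi(0)=0,\quad D\psi(0)=0.$$
By compactness, $r_0>0$ can be chosen independently of $x$. So can bounds for the $C^3$ norms of $\psi$ and $f$, the $C^2$ norm of $p$, and the $C^1$ norm of $\phi$, all regarded as functions of $v$.

**Lemma A1.** *For all $x\in\mathcal M$ and all $r>0$,*
$$\int_{B_r}\phi\,d\mu=p(x)\phi(x)\int_{D_r}dv+O(r^{d+1}),\tag{A.1}$$
$$\int_{B_r}\big(f-f(x)\big)\,d\mu=\frac{p(x)Lf(x)}{2d}\int_{D_r}|v|^2\,dv+O(r^{d+3}).\tag{A.2}$$

*Proof.* If $r\ge r_0$, the error term absorbs both other terms in each formula. So let $r<r_0$.

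In the coordinates $v$, the metric is
$$g_{jk}=\delta_{jk}+\partial_j\psi\cdot\partial_k\psi=\delta_{jk}+O(|v|^2).$$
Hence $dV=(1+O(|v|^2))\,dv$. Since the first derivatives of $g$ vanish at $0$, the gradient and Laplacian at $x$ are the Euclidean ones at $v=0$.

The ball $B_r$ corresponds to $U_r=\{v\in D_{r_0}:|v|^2+|\psi(v)|^2<r^2\}$. From $|\psi(v)|\le C|v|^2$ we get
$$D_{r/\sqrt{1+C^2r^2}}\subset U_r\subset D_r,$$
so $D_r\setminus U_r$ has volume $O(r^{d+2})$. Therefore every continuous $F$ satisfies
$$\int_{B_r}F\,dV=\int_{D_r}F\,dv+O\Big(r^{d+2}\sup_{D_r}|F|\Big).\tag{A.3}$$

Taking $F=\phi p=\phi(x)p(x)+O(|v|)$ gives (A.1).

Next take $F=(f-f(x))p$, which is $O(r)$ on $D_r$. Taylor's formula, with coefficients evaluated at $v=0$, gives
$$F=p\sum_j\partial_jf\;v_j+\sum_{j,k}\Big(\tfrac12p\,\partial_j\partial_kf+\partial_jf\,\partial_kp\Big)v_jv_k+O(|v|^3).$$
By symmetry, $\int_{D_r}v_j\,dv=0$ and $\int_{D_r}v_jv_k\,dv=\frac{\delta_{jk}}d\int_{D_r}|v|^2\,dv$. Since $\frac12p\Delta f+\nabla f\cdot\nabla p=\frac12pLf$, formula (A.3) gives (A.2). ∎

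**Lemma A2.** *For small $\epsilon$, uniformly on $\mathcal M$,*
$$P\phi=\phi+O(\epsilon^{1/2}),\qquad Pf=f+\frac{\epsilon m}{2d}\,Lf+O(\epsilon^{3/2}).$$

*Proof.* Let $h=\sqrt\epsilon$. Since $K(t)=-\int_0^\infty K'(s)\,\mathbf 1_{\{t<s\}}\,ds$, Fubini's theorem gives, for continuous $F$,
$$W(F):=\int_{\mathcal M}K\Big(\frac{\|y-x\|}h\Big)F(y)\,d\mu(y)=-\int_0^\infty K'(s)\int_{B_{hs}}F\,d\mu\,ds.$$
The same identity in $\mathbb R^d$ shows that $-\int_0^\infty K'(s)\int_{D_{hs}}|v|^k\,dv\,ds$ equals $h^d$ for $k=0$ and $m\,h^{d+2}$ for $k=2$.

Insert (A.1) and (A.2) with $r=hs$. The error terms are integrable in $s$ by (A2), and we obtain
$$W(\phi)=h^d\big[p(x)\phi(x)+O(h)\big],\qquad W\big(f-f(x)\big)=h^{d+2}\Big[\frac m{2d}\,p(x)Lf(x)+O(h)\Big].$$
In particular, $W(1)=h^d[p(x)+O(h)]$, and $\min p>0$. Dividing the two formulas by $W(1)$ gives $P\phi(x)$ and $Pf(x)-f(x)$, as claimed. ∎

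*Proof of Theorem 3.2.* By linearity, assume $\|f\|_{C^3}\le1$, and put $c_i=m_i/(2d)$. The metrics and densities are $C^2$, so $L^{(1)}f$ is bounded in $C^1$. By Lemma A2,
$$P^{(1)}f=f+\epsilon c_1L^{(1)}f+e,\qquad\|e\|_\infty=O(\epsilon^{3/2}).$$
Apply $P^{(2)}$ to each term. The two parts of Lemma A2 give
$$P^{(2)}f=f+\epsilon c_2L^{(2)}f+O(\epsilon^{3/2}),\qquad P^{(2)}L^{(1)}f=L^{(1)}f+O(\epsilon^{1/2}).$$
Also $\|P^{(2)}e\|_\infty\le\|e\|_\infty$, because $P^{(2)}$ is an average. Adding the three terms proves (3.1). If $\iota^{(1)}=\iota^{(2)}$, then $L^{(1)}=L^{(2)}$, which gives (3.3).

It remains to write $L^{(2)}$ in the first metric. The definitions of $A$ and $J$ give
$$\nabla^{(2)}f=A\nabla^{(1)}f,\qquad\operatorname{div}^{(2)}X=J^{-1}\operatorname{div}^{(1)}(JX),\qquad p_2=p_1/J.$$
By the product rule and (2.1),
$$L^{(2)}f=\frac J{p_1^2}\operatorname{div}^{(1)}\big(p_1^2J^{-1}A\nabla^{(1)}f\big)=\operatorname{tr}\big(A(\nabla^{(1)})^2f\big)+\frac{2\,A\nabla^{(1)}f\cdot\nabla^{(1)}p_1}{p_1}+\nabla^{(1)}_bf.$$
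Since $AE_j=\lambda_j^{-2}E_j$, the right side is the expression in braces in (3.2). ∎
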